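# Relatively Complete Variable Abstractions for Continuous-Time Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable abstraction shrinks a real-time multi-agent system (MAS) by deleting or merging discrete variables in its modular specification. Kim, Jamroga, Penczek and Petrucci gave a soundness theorem for this method and universal timed branching-time logic, with no guarantee of precision. We add a matching completeness theorem. Fix how the variables are to be merged, and consider all abstract specifications that keep the locations, clocks and invariants of each agent and reproduce its moves, with arbitrarily large constants in their guards. Given bounds on the nesting depth and time constants of formulas, we construct one such specification that satisfies every universal TCTL formula within these bounds that any of the others satisfies. Its constants are doubly exponential in the size of the system and linear in each of the two bounds, and these dependences are necessary. Deciding whether some abstraction in this class satisfies a given universal TCTL formula is EXPSPACE-complete.

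## 1 Introduction

The state space of a multi-agent system grows exponentially with the number of its variables. *Variable abstraction* counters this by rewriting the specification of each agent so that it stores less. Jamroga and Kim [14] developed the method for untimed systems, and Kim, Jamroga, Penczek and Petrucci [16] carried it over to timed MAS graphs. The main theorem of [16] states that the abstract model simulates the concrete one. Hence a formula of the universal logic TACTL\* that holds in the abstraction also holds in the system.

When the formula fails in the abstraction, that theorem gives no information. The removed variables may be indispensable, or the procedure may have been too coarse. In particular, it ignores clocks when it estimates the values of removed variables. The conclusions of [16] propose a refinement by clock zones and ask about its cost. Such a refinement has no evident end: larger constants can give strictly better abstractions forever (Proposition 5.1).

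In this paper, we show that for each formula of universal TCTL (TACTL) the refinement does end, and we determine where. Let $h$ describe how variables are merged. An *$h$-abstraction* is any specification over the merged variables that keeps the locations, clocks and invariants of each agent and reproduces its moves (Definition 4.2). We construct $h$-abstractions $\mathcal A_0,\mathcal A_1,\dots$ and prove the following.

1. **Soundness and optimality** (Theorem 4.5). Every $h$-abstraction is sound for TACTL\*, and $\mathcal A_K$ satisfies every TACTL\* formula that holds in some $h$-abstraction with guard constants at most $K$. For private variables, the abstraction of [16] is an $h$-abstraction.
2. **Relative completeness** (Theorem 4.6, the main result). There is a number $\kappa$, doubly exponential in the size of the system, with the following property. If *any* $h$-abstraction satisfies a TACTL formula of depth at most $d$ and time constants at most $b$, where $d,b\ge1$, then $\mathcal A_{\kappa db}$ satisfies it.
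3. **Tightness** (Section 5). The factor $db$ and the double exponential are necessary. Deciding whether some $h$-abstraction satisfies a TACTL formula is EXPSPACE-complete.

Both verdicts on $\mathcal A_{\kappa db}$ are therefore informative. Success proves the formula for the system. Failure proves that no $h$-abstraction can establish it.

**Related Work.** The closest works are [14, 16], which give no completeness result. Most precise abstractions over a fixed abstract domain are classical [7, 10], and our optimality statement for fixed $K$ follows that pattern. The precision of thread-modular reasoning for untimed programs was analysed in [17]. For timed systems, there are compositional methods based on component invariants [4] and on simulations [6]. Other work abstracts the zones explored by a verification algorithm rather than the specification [11, 15].

Clemente, Lasota and Piórkowski [8] decide timed synthesis and deterministic separability for a fixed number of clocks with no given bound on constants. Our problem also quantifies over constants, but it concerns several agents with local guards and branching-time formulas.

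Our tools have several precedents. We use clock regions [1, 2] and the time automorphisms of [5]. The periodic structure of reachability in timed automata is known [9, 12, 19]; we prove the quantitative form that we need. Encoding data by residues modulo primes is an old lower-bound technique [13, 20]. To our knowledge, the completeness theorem and the bounds of Section 5 are new.

## 2 Real-Time MAS and Their Logic

We use the formalism of [16], with notation that separates private from shared variables. A *clock constraint* is a conjunction of atoms $x\sim c$ and $x-y\sim c$, where $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. A *valuation* assigns a non-negative real to each clock. All discrete variables have finite domains.

### 2.1 Agent Graphs and Their Moves

**Definition 2.1 (TMAS graph).** A *timed MAS graph* $MG$ consists of initialised shared variables and finitely many agents. Agent $i$ has initialised private variables, a set of clocks $\mathcal X^i$, finitely many locations with an initial one, an invariant for each location, and finitely many edges
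$$e=(l,g,\mathfrak{cc},\varsigma,\alpha,X,l').$$
The predicate $g$ and the action $\alpha$ operate on pairs $(\rho,\sigma)$ of private and shared evaluations. The invariants and the guard $\mathfrak{cc}$ are clock constraints over $\mathcal X^i$. The set $X\subseteq\mathcal X^i$ lists the clocks to reset. The label $\varsigma$ is $ch!$ (send), $ch?$ (receive) or $-$ (no synchronisation).

The sets $\mathcal X^i$ may overlap. We write $\mathcal X$ for their union, assume $n=|\mathcal X|\ge1$, and let $M$ be the largest clock constant in $MG$, or $0$ if there is none.

In a synchronisation the sender acts first, so the receiver's action sees the shared values written by the sender. We call the shared values seen by an action its *input*.

**Definition 2.2 (Move).** Let $(\rho,\sigma)$ satisfy $g$. A *move of $e$ at $(\rho,\sigma)$* is a tuple
$$m=(l,\rho,\sigma,\varsigma,\iota,X,l',\rho',\sigma'),\qquad(\rho',\sigma')=\alpha(\rho,\iota).$$
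The input $\iota$ is any shared evaluation if $e$ receives, and $\iota=\sigma$ otherwise. An agent *offers* $m$ at a valuation $\nu$ if $m$ is a move of one of its edges whose clock guard holds at $\nu$.

### 2.2 Models and Paths

**Definition 2.3 (Model).** A state of $MG$ is a pair $(q,\nu)$. The *discrete state* $q\in Q$ lists all locations and variable values, and $\nu$ satisfies the invariants of these locations. Initially all clocks are $0$. There are two kinds of transitions.

- A *delay* leads from $(q,\nu)$ to $(q,\nu+\delta)$, where $\delta\ge0$.
- An *action* executes one move labelled $-$, or two moves of distinct agents labelled $ch!$ and $ch?$. The moves start from the current locations and values and are offered at $\nu$. In a pair, the receiver's input is the sender's $\sigma'$, and the receiver's $\sigma'$ becomes the new shared evaluation. All clocks listed in the moves are reset.

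In both cases the target must satisfy its invariants.

A *run* is a finite sequence of transitions. A state is *reachable* if a run leads to it from the initial state. A *path* is an infinite alternating sequence of delays $\delta_0,\delta_1,\dots$ and actions with $\sum_j\delta_j=\infty$. Its *points* are the pairs $(j,\delta)$ with $0\le\delta\le\delta_j$, ordered lexicographically. Each point has a state and a *time* $\delta_0+\dots+\delta_{j-1}+\delta$. Points of runs are defined likewise.

### 2.3 Universal Timed Logic

Atomic propositions $\mathsf p$ are predicates on discrete states. The state formulas $\varphi$ and path formulas $\psi$ of TACTL\* are
$$\varphi::=\top\mid\bot\mid\mathsf p\mid\neg\mathsf p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf A\psi,$$
$$\psi::=\varphi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\psi\,\mathsf U_I\,\psi\mid\psi\,\mathsf R_I\,\psi,$$
where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The quantifier $\mathsf A$ ranges over the paths from the current state. A formula holds at a point if it holds on the suffix that starts there. The temporal operators are read as follows.

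- $\psi_1\mathsf U_I\psi_2$: some point with time in $I$ satisfies $\psi_2$, and all earlier points satisfy $\psi_1$.
- $\psi_1\mathsf R_I\psi_2$: every point with time in $I$ satisfies $\psi_2$ or is preceded by a point that satisfies $\psi_1$.

We put $\mathsf G_I\psi=\bot\,\mathsf R_I\,\psi$ and omit $I=[0,\infty)$. In TACTL, each $\mathsf A$ is followed by a single $\mathsf U_I$ or $\mathsf R_I$ applied to state formulas. The *depth* of a formula is the nesting depth of its path quantifiers, and its *constants* are the finite endpoints of its intervals. We write $MG\models\varphi$ if $\varphi$ holds in the initial state.

## 3 Simulation and Region Equivalences

Soundness rests on the usual notion of simulation. Completeness also requires a way to replay a run from a different valuation.

**Definition 3.1.** A *timed simulation* of $MG_1$ by $MG_2$ over a set $AP$ of propositions is a relation between their states that contains the initial pair. Related states agree on $AP$. Every delay or action from the first is matched by an equal delay or an action, respectively, from the second, with related targets.

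**Theorem 3.2 (cf. [16, Theorem 3.2]).** *Given such a simulation, $MG_2\models\varphi$ implies $MG_1\models\varphi$ for every TACTL\* formula $\varphi$ over $AP$.*

*Proof.* From related states, each path of $MG_1$ is matched by a path of $MG_2$ with the same delays. Delays are deterministic, so the states at all corresponding points are related. The claim follows by simultaneous induction on state and path formulas, since all operators are monotone. ∎

Let $\mathcal X_0=\mathcal X\cup\{0\}$, where the dummy clock $0$ always has value zero. For $x,y\in\mathcal X_0$ put
$$\nu_{xy}=\lfloor\nu(x)-\nu(y)\rfloor .$$

**Definition 3.3.**

- $\nu\approx_K\nu'$ if $\nu_{xy}\ge c\Leftrightarrow\nu'_{xy}\ge c$ for all $x,y\in\mathcal X_0$ and all integers $c$ with $|c|\le K$.
- For an integer vector $k$ with $k_0=0$, $\nu'$ is a *$k$-shift* of $\nu$ if $\nu'_{xy}=\nu_{xy}+k_x-k_y$ for all $x,y\in\mathcal X_0$. Necessarily $k_x=\lfloor\nu'(x)\rfloor-\lfloor\nu(x)\rfloor$.
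- $\nu\equiv_{T,P}\nu'$ if $\nu\approx_T\nu'$ and $\nu'$ is a $k$-shift of $\nu$ with all $k_x$ divisible by $P$.

The same notions apply to any subset of the clocks. Two valuations are $\approx_K$-equivalent exactly when they satisfy the same clock constraints with constants at most $K$. Each class is defined by one such constraint.

The $\equiv_{T,P}$-class of $\nu$ is determined by its $\approx_T$-class, the residues $\nu_{x0}\bmod P$, and the bits $\nu_{x0}-\nu_{y0}-\nu_{xy}\in\{0,1\}$. Hence the number of classes is at most
$$\big((4T+4)P\big)^{(n+1)^2}.\tag{1}$$

A *warp* is an increasing bijection $\theta$ of $\mathbb R$ with $\theta(0)=0$ and $\theta(t+1)=\theta(t)+1$. It fixes the integers and satisfies
$$\lfloor\theta(t)-\theta(t')\rfloor=\lfloor t-t'\rfloor.\tag{2}$$
Consider a finite sequence of delays and resets that starts from $\nu$ at time $0$. Its *$\theta$-copy from $\nu'$* performs the same resets in the same order, with time $t$ replaced by $\theta(t)$. This gives an order-preserving bijection between the points of the two sequences.

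**Lemma 3.4 (Copying).** *Let $\nu'$ be a $k$-shift of $\nu$.*

*(a) Some warp satisfies $\theta(-\nu(x))=k_x-\nu'(x)$ for all $x$.*

*For any such warp, let $\mu,\mu'$ be the valuations at corresponding points of a sequence from $\nu$ and its $\theta$-copy from $\nu'$.*

*(b) $\mu'$ is a $\bar k$-shift of $\mu$, where $\bar k_x=0$ if $x$ has been reset and $\bar k_x=k_x$ otherwise.*

*(c) If $\nu\equiv_{T,P}\nu'$, then $\mu\equiv_{T,P}\mu'$.*

*Proof.* (a) For $x\in\mathcal X_0$ put $a_x=-\nu(x)$ and $a'_x=k_x-\nu'(x)$. Then $\lfloor a_y-a_x\rfloor=\nu_{xy}=\lfloor a'_y-a'_x\rfloor$. So the map $a_x+j\mapsto a'_x+j$, for $j\in\mathbb Z$, is well defined and strictly increasing. Extend it by linear interpolation.

(b) At a point with time $t$, let $t_x$ be the time of the last reset of $x$, or $-\nu(x)$ if there was none, and let $t_0=t$. Then
$$\mu(x)=t-t_x,\qquad\mu'(x)=\theta(t)-\theta(t_x)+\bar k_x .$$
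Now apply (2).

(c) By (b), only $\mu\approx_T\mu'$ needs proof. Differences between clocks that have not been reset keep their initial values. If each of $x,y$ is the dummy clock or has been reset, then $\mu_{xy}=\mu'_{xy}$.

In the remaining case, $x$ has not been reset, while $y$ is the dummy clock or has been reset. If $k_x=0$, the entries for $(x,y)$ and $(y,x)$ agree by (b). Otherwise $\nu_{0x}\ne\nu'_{0x}$, so $\nu\approx_T\nu'$ forces $\nu(x),\nu'(x)>T$. Then $\mu(x)-\mu(y)\ge\nu(x)>T$, and likewise for $\mu'$. ∎

The lemma allows us to *splice* runs. Suppose that each run in a list ends with the same discrete state and the same $\equiv_{T,P}$-class with which the next one begins. Copy each run from the valuation at which the previous copy ended. Every point of the result is equivalent to its original, and integer durations are preserved. If all guards and invariants have constants at most $T$, the result is again a run.

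## 4 Relatively Complete Variable Abstraction

We now define the class of abstractions and its canonical members, and then prove the main theorem.

### 4.1 Definition

An *abstraction map* $h$ consists of a function $h_{sh}(\sigma)$ on shared evaluations and a function $h_i(l,\rho)$ for each agent $i$. Their images are the abstract shared and private evaluations. A projection removes variables, a general function merges them, and the dependence on $l$ expresses a scope. We apply $h$ componentwise to states and moves, leaving locations, clocks, labels and resets unchanged.

Let $\hat Q$ be the set of abstract discrete states. From now on, propositions are predicates on $\hat Q$, and they are evaluated in $MG$ through $h$.

For complexity statements, constants are written in binary and variables are bit vectors. Predicates, actions and $h$ are given by Boolean circuits. The size $|MG|$ includes the description of $h$.

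**Definition 4.1 (Timed local domain).** Let $e$ be an edge of agent $i$. Consider the reachable states $(q,\nu)$ in which $i$ sees the values $(\rho,\sigma)$ and from which some action transition uses $e$. The set of restrictions of these $\nu$ to $\mathcal X^i$ is denoted by $D(e,\rho,\sigma)$.

We write $[D]_K$ for the union of the $\approx_K$-classes that meet $D$. Restrictions to $\mathcal X^i$ are left implicit.

**Definition 4.2 ($h$-abstraction).** An *$h$-abstraction* of $MG$ is a TMAS graph over the abstract evaluations such that:

1. it has the agents, locations, clocks, invariants and channels of $MG$, and its initial state is the $h$-image of that of $MG$;
2. if $\nu\in D(e,\rho,\sigma)$ for an edge $e$ of agent $i$, and $m$ is a move of $e$ at $(\rho,\sigma)$, then its agent $i$ offers $h(m)$ at $\nu$.

It is *$K$-bounded* if the constants in its clock guards are at most $K$.

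The edges of an $h$-abstraction are otherwise arbitrary. For a receiving edge, condition 2 asks for the right reaction to every input.

**Remark 4.3.** The procedure of [16] replaces variables $W$ by $Z=f(W)$ within a scope. Suppose that $W$ is private to an agent and that the scope is a set of its locations. Inside the scope, let $h$ set $Z=f(W)$ and give $W$ its initial value. Outside, let it keep $W$ and give $Z$ its initial value.

The procedure instantiates each affected edge with every value of $W$ that may occur at its source, and it keeps the clock guard. Its output is therefore an $M$-bounded $h$-abstraction. Here we take $Z$ to be computed from the updated value of $W$. This affects no verdict, because guards and propositions in [16] never read $Z$.

For shared $W$, that procedure can be unsound. Let $v=r=0$ initially. Let a sender assign $v:=1$ and the receiver assign $r:=v$, after which both idle in new locations. If the shared variable $v$ is removed, the receiver substitutes the only value that $v$ has at its source location, namely $0$. The abstraction then wrongly satisfies $\mathsf{AG}(r=0)$. The inputs in Definition 2.2 avoid this problem.

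**Definition 4.4 (Canonical abstraction).** The graph $\mathcal A_K$ has the components prescribed by Definition 4.2(1). It has one edge for every move $m$ of an edge $e$ at $(\rho,\sigma)$ and every $\approx_K$-class $R$ that meets $D(e,\rho,\sigma)$.

- The source, target, label and resets are those of $e$.
- The predicate holds only at $(h_i(l,\rho),h_{sh}(\sigma))$, and the clock guard defines $R$.
- If $e$ does not receive, the action assigns the target values of $h(m)$.
- If $e$ receives, fix a preimage $\iota_z$ of each abstract shared evaluation $z$, using the input of $m$ whenever it is a preimage. On input $z$, the action assigns the $h$-image at $l'$ of $\alpha(\rho,\iota_z)$.

By construction, for each agent,
$$\mathcal A_K\text{ offers }\hat m\text{ at }\nu\iff\hat m=h(m)\text{ for a move }m\text{ of some }e\text{ at some }(\rho,\sigma)\text{ with }\nu\in[D(e,\rho,\sigma)]_K.\tag{3}$$
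In particular, $\mathcal A_K$ is a $K$-bounded $h$-abstraction.

**Abstraction generation.** By Lemma 3.4, whether $R$ meets $D(e,\rho,\sigma)$ is a reachability question in the finite quotient of the model by $\equiv_{\max(K,M),1}$. By (1) and Savitch's theorem, it can be answered in space polynomial in $|MG|+\log(K+1)$. The edges of $\mathcal A_K$ can be listed in the same working space. This computation explores the global model; Corollary 4.10 gives a variant that does not.

### 4.2 Correctness and Optimality

**Theorem 4.5.** *Let $MG'$ be an $h$-abstraction of $MG$, and let $\varphi$ be a TACTL\* formula with $MG'\models\varphi$. Then:*

*(a) $MG\models\varphi$;*

*(b) if $MG'$ is $K$-bounded, then $\mathcal A_K\models\varphi$.*

*Proof.* (a) Relate each reachable state $s$ of $MG$ to $h(s)$. Delays are matched because the invariants coincide. If an action from $s=(q,\nu)$ uses $e$ at $(\rho,\sigma)$, then $\nu\in D(e,\rho,\sigma)$. So $MG'$ offers the images of the moves involved. In a synchronisation, the abstract input of the receiver equals the abstract output of the sender. The images thus form an action from $h(s)$ to the image of the target. Theorem 3.2 applies.

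(b) Suppose that $\mathcal A_K$ offers $\hat m$ at $\nu$. By (3) and Definition 4.2, $MG'$ offers $\hat m$ at some $\mu\approx_K\nu$. Being $K$-bounded, it also offers $\hat m$ at $\nu$. So the identity is a timed simulation of $\mathcal A_K$ by $MG'$. ∎

### 4.3 Completeness

Define
$$N=|Q|\,(4M+4)^{(n+1)^2},\qquad P=N!,\qquad T=N(N+1)P+1,$$
$$C_0=|\hat Q|\,\big((8T+8)P\big)^{(n+1)^2},\qquad\kappa=n\big(T+(n+2)(C_0+1)\big).$$
Then $T>M$, $T>P$ and $\kappa\le2^{2^{\mathrm{poly}(|MG|)}}$.

**Theorem 4.6 (Main theorem).** *Let $d,b\ge1$ and $K\ge\kappa db$. For every TACTL formula $\varphi$ of depth at most $d$ with constants at most $b$,*
$$\mathcal A_K\models\varphi\iff\text{some }h\text{-abstraction of }MG\text{ satisfies }\varphi,$$
*and either condition implies $MG\models\varphi$.*

We must turn a counterexample in $\mathcal A_K$ into one in $\mathcal A_H$, for arbitrarily large $H$. A counterexample may exploit the fact that $\mathcal A_K$ cannot distinguish clock differences above $K$. We stretch it until these differences exceed $H$, and use periodicity to show that the other guards remain satisfied.

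A *gap* of a valuation is the distance between two consecutive distinct values $v<v'$ that it takes, counting the dummy clock. To *change the gap by $j$* is to add $j$ to every clock of value at least $v'$.

**Lemma 4.7 (Periodicity).** *Let $D=D(e,\rho,\sigma)$ and $\mu\in D$.*

*(a) Every $0$-shift of $\mu$ lies in $D$.*

*(b) Changing a gap of $\mu$ of size at least $T$ by $P$ or by $-P$ gives a valuation in $D$.*

*Proof.* Let $e$ belong to agent $i$. Take a run from the initial state that witnesses $\mu\in D$, and let $\tau$ be its duration. Whether $e$ can be used in a state depends only on the discrete state and the $\approx_M$-class. So any initial run that ends with the same discrete state and the same $\equiv_{M,1}$-class also witnesses a member of $D$.

(a) Let $\mu'$ be a $0$-shift of $\mu$. Lemma 3.4(a) gives a warp with $\theta(-\mu(x))=-\mu'(x)$ for $x\in\mathcal X^i$. Copy the run from the zero valuation with the warp $\vartheta(t)=\theta(t-\tau)-\theta(-\tau)$. By Lemma 3.4(c), the copy is a run that ends in the same class. The final value of $x\in\mathcal X^i$ is
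$$\vartheta(\tau)-\vartheta(\tau-\mu(x))=\mu'(x).$$

(b) Let the gap lie between $v$ and $v'$, and let $J=(\tau-v',\tau-v)$. Clocks of $\mathcal X^i$ with final value at least $v'$ are not reset during or after $J$. The other clocks of $\mathcal X^i$ are reset after $J$.

Colour each integer in $J$ by the discrete state and the $\equiv_{M,1}$-class, over all clocks, of the first point with that time. By (1), there are at most $N$ colours. The interval $J$ contains $NP$ disjoint blocks of $N+1$ consecutive integers. Each block contains two equally coloured times, which delimit a loop of duration between $1$ and $N$. At least $P$ of these loops have the same duration $\ell$, and $\ell$ divides $P$.

Choose $P/\ell$ of them. Either duplicate all the chosen loops or delete them all, and splice. The result is an initial run that ends with the same discrete state and class.

We compute the shift of its final valuation relative to the original one. All cuts lie in $J$. A clock that is reset after $J$ has final shift $0$, by Lemma 3.4(b). A clock that is not reset during or after $J$ keeps its shift along each copied piece. That shift changes by $j-j'$ at a cut that passes from original time $j$ to original time $j'$. Its final shift is therefore $P$ after duplication and $-P$ after deletion.

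Thus the valuation required in (b) is a $0$-shift of a member of $D$, and (a) finishes the proof. ∎

Fix $H\in\mathbb N$. For an integer $L\ge1$, write $\nu\preceq_L\nu'$ if $\nu\equiv_{T,P}\nu'$ and
$$\nu(x)-\nu(y)\ge L\ \Longrightarrow\ \nu'(x)-\nu'(y)>H\qquad\text{for all }x,y\in\mathcal X_0.\tag{4}$$

**Lemma 4.8 (Guard transfer).** *Let $T\le L\le K/n$ and $\nu\preceq_L\nu'$. Every move that an agent of $\mathcal A_K$ offers at $\nu$ is offered by the same agent of $\mathcal A_H$ at $\nu'$.*

*Proof.* Restrict all valuations to the clocks of that agent. By (3), it suffices to show that $\nu\in[D]_K$ implies $\nu'\in[D]_H$ for each of its timed local domains $D$.

Take $\mu\in D$ with $\mu\approx_K\nu$, and let $\nu'$ be a $k$-shift of $\nu$. The three valuations order the clocks in the same way, so their gaps correspond. Call a gap *wide* if it is at least $L$ in $\nu$. A wide gap is at least $L\ge T$ in $\mu$, and it exceeds $H$ in $\nu'$.

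The wide gaps divide the clocks, including the dummy one, into clusters. If $x,y$ lie in one cluster, then $|\nu(x)-\nu(y)|<nL\le K$, so $\mu_{xy}=\nu_{xy}$.

We modify the gaps of $\mu$ one at a time using Lemma 4.7(b).

- Increase each wide gap by multiples of $P$ until it exceeds $H$.
- Change each other gap, between a lower clock $y$ and an upper clock $x$, by $k_x-k_y$. This is a multiple of $P$. If it is nonzero, then $\nu_{xy}\ne\nu'_{xy}$, so both numbers are at least $T$. The change can then be made in steps of $\pm P$ through gaps of size at least $T$.

Let $\mu'\in D$ be the result. Clocks of equal value have equal entries in $k$, so within a cluster the changes telescope:
$$\mu'_{xy}=\mu_{xy}+k_x-k_y=\nu'_{xy}.$$
Between clusters, the differences in $\mu'$ and $\nu'$ have the same sign and exceed $H$ in absolute value. Hence $\mu'\approx_H\nu'$. ∎

Put $C=bC_0$ and $\Delta=(n+2)(C+1)$.

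**Lemma 4.9 (Stretching).** *Let $T+\Delta\le L\le K/n$ and $\nu\preceq_{L-\Delta}\nu'$. For every path $\pi$ of $\mathcal A_K$ from $(q,\nu)$, there are a path $\pi'$ of $\mathcal A_H$ from $(q,\nu')$ and a map $F$ from the points of $\pi'$ onto the points of $\pi$ such that, for every point $\xi$ of $\pi'$:*

*(i) the states at $F(\xi)$ and $\xi$ have the form $(\bar q,\mu)$ and $(\bar q,\mu')$ with $\mu\preceq_L\mu'$;*

*(ii) every point before $F(\xi)$ is the image of a point before $\xi$;*

*(iii) if $\xi$ is the first preimage of $F(\xi)$, every point before $\xi$ is mapped to a point before $F(\xi)$;*

*(iv) the times of $\xi$ and $F(\xi)$ belong to the same intervals with endpoints in $\{0,\dots,b,\infty\}$.*

*Proof.* *Construction.* The *colour* of a point of $\pi$ with state $(\bar q,\mu)$ consists of $\bar q$, the $\equiv_{T,P}$-class of $\mu$, and the set
$$\{(x,y)\in\mathcal X_0^2:\mu(x)-\mu(y)\ge L\}.$$
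By (1), there are at most $C_0\le C$ colours.

Consider the disjoint time blocks $[j(C+1),\,j(C+1)+C]$ for $j\ge1$. A block is *quiet* if no clock has value exactly $L$ at any of its points. For $t\ge\Delta$, the window $(t-\Delta,t)$ contains at least $n+1$ whole blocks. Two distinct times at which a given clock equals $L$ are at least $L>\Delta$ apart. So each clock spoils at most one of these blocks, and *every such window contains a quiet block*.

A block contains $C+1$ integer times. In each quiet block, choose two of them whose first points have the same colour. Call the part of $\pi$ between these points a *loop*. This decomposes $\pi$ as
$$\beta_0\lambda_1\beta_1\lambda_2\cdots,$$
where the $\lambda_j$ are the loops. Starting from $\nu'$, splice
$$\beta_0\,\lambda_1^{H+1}\,\beta_1\,\lambda_2^{H+1}\cdots$$
with respect to $\equiv_{T,P}$, for now ignoring guards. Merge adjacent delays and call the result $\pi'$. Let $F$ send each point to the point of which it is a copy. A point shared by two consecutive pieces is assigned to the later piece.

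Every piece is copied at least once and finitely often, with the same duration. So $\pi'$ has infinitely many actions and divergent time. The map $F$ is onto, and (ii) and (iii) follow from the order of the pieces. On $\beta_0$, corresponding times are related by a warp. After $\beta_0$, both are at least $C+1>b$. This proves (iv).

*Claim: if a clock $x$ equals $L$ at a point $\zeta$ of $\pi$, then $\zeta$ has exactly one copy, and $x$ exceeds $H$ there.*

The point $\zeta$ lies in no quiet block, so it has exactly one copy $\xi$. Let $t$ be the time of $\zeta$.

Suppose $t<\Delta$. Since $L>\Delta$, the clock $x$ has not been reset before $\zeta$, and $\nu(x)=L-t>L-\Delta$. Hence $\nu'(x)>H$. By (iii), $x$ is not reset before $\xi$ either, so it still exceeds $H$.

Suppose $t\ge\Delta$. Then $x$ is not reset between time $t-\Delta$ and $\zeta$. This window contains a quiet block, and hence a loop. Before $\xi$, the path $\pi'$ traverses that loop $H+1$ times, and each traversal lasts at least one time unit. From the first traversal until $\xi$, it copies only steps between the start of that loop and $\zeta$. None of them resets $x$, so $x\ge H+1$ at $\xi$. This proves the claim.

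*Proof of (i).* Corresponding points have the same discrete state, and their valuations are $\equiv_{T,P}$-equivalent by Lemma 3.4. We check (4) by induction along $\pi'$. It holds at the start because $\nu\preceq_{L-\Delta}\nu'$. There are three kinds of steps.

- *Return to the start of a loop.* The valuation in $\pi'$ does not change. The two ends of the loop have the same colour, so (4) imposes the same requirements at both.
- *An action.* If $\mu(x)-\mu(y)\ge L$ afterwards, then $x$ is a genuine clock and was not reset. In both paths, the new difference is the old value of $x-y$ if $y$ was not reset, and the old value of $x-0$ if it was. So (4) is inherited.
- *A delay within a piece.* Differences between genuine clocks do not change. A clock that was already at least $L$ in $\pi$ stays above $H$ in $\pi'$. A clock that reaches $L$ during the delay exceeds $H$ from the corresponding point on, by the claim.

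*Legality.* Invariants have constants at most $M<T$, so they hold along $\pi'$. By (i) and Lemma 4.8, $\mathcal A_H$ offers every move of $\pi'$ at the point where it is used. Hence $\pi'$ is a path of $\mathcal A_H$. ∎

*Proof of Theorem 4.6.* The forward implication holds because $\mathcal A_K$ is an $h$-abstraction. The last assertion is Theorem 4.5(a).

Suppose that some $h$-abstraction satisfies $\varphi$. It is $H$-bounded for some $H$, so $\mathcal A_H\models\varphi$ by Theorem 4.5(b). It suffices to show that $\mathcal A_K\models\neg\varphi$ implies $\mathcal A_H\models\neg\varphi$.

After pushing negations inwards, $\neg\varphi$ is an *existential* formula. It is built from literals by $\wedge$, $\vee$, $\mathsf E(\chi_1\mathsf U_I\chi_2)$ and $\mathsf E(\chi_1\mathsf R_I\chi_2)$, where $\mathsf E$ means "for some path". Put $L_j=T+(d-j)\Delta$ for $0\le j\le d$. Note that $nL_0\le\kappa db\le K$.

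We prove that every existential $\chi$ of depth at most $j$, with constants at most $b$, satisfies
$$\mathcal A_K,(q,\nu)\models\chi\ \text{ and }\ \nu\preceq_{L_j}\nu'\quad\Longrightarrow\quad\mathcal A_H,(q,\nu')\models\chi.\tag{5}$$
The proof is by induction on $\chi$. Literals depend only on $q$, and the Boolean cases are immediate.

For a temporal formula, take a witnessing path $\pi$ and apply Lemma 4.9 with $L=L_{j-1}$, so that $L-\Delta=L_j$. By (i) and the induction hypothesis, whenever $\chi_1$ or $\chi_2$ holds at $F(\xi)$ in $\mathcal A_K$, it holds at $\xi$ in $\mathcal A_H$.

For $\mathsf U_I$, let $\xi$ be the first preimage of a witnessing point. Its time lies in $I$ by (iv), and it satisfies $\chi_2$. By (iii), all earlier points satisfy $\chi_1$.

For $\mathsf R_I$, let $\xi$ be any point of $\pi'$ with time in $I$. By (iv), the time of $F(\xi)$ lies in $I$. If $F(\xi)$ satisfies $\chi_2$, so does $\xi$. Otherwise a point before $F(\xi)$ satisfies $\chi_1$, and by (ii) so does a point before $\xi$.

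This proves (5). The zero valuation is $\preceq_T$-related to itself, so (5) applies to $\neg\varphi$ in the initial state with $j=d$. ∎

**Abstraction one agent at a time.** Pair agent $i$ with a one-location environment that may act at any moment, alone or as a synchronisation partner. The environment may assign any values to the shared variables and reset any clocks that $i$ shares with other agents. Let $D^\circ(e,\rho,\sigma)$ be the timed local domains of $i$ in this two-agent graph.

Using $D^\circ$ in place of $D$ in Definitions 4.2 and 4.4 defines *open $h$-abstractions* and graphs $\mathcal A^\circ_K$. The latter are computed without composing the agents.

**Corollary 4.10.** *Theorems 4.5 and 4.6 hold, with the same $\kappa$, for open $h$-abstractions and $\mathcal A_K^\circ$.*

*Proof.* The environment can imitate everything that the other agents do to $i$. So $D\subseteq D^\circ$, and every open $h$-abstraction is an $h$-abstraction. The two-agent graph has no more discrete states or clocks than $MG$, and no larger constants. Hence Lemma 4.7 holds for $D^\circ$ with the same $T$ and $P$. The remaining proofs use no other property of the domains. ∎

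## 5 The Cost of Completeness

This section shows that the dependence on the formula and the double exponential in Theorem 4.6 are both necessary. It then settles the complexity of the associated decision problem.

### 5.1 Benchmark: A Hidden Parity Bit

Consider one agent with clocks $u,x$ and a private bit $w$, initially $0$. Its initial location *idle* has invariant $u\le1$, and a second location *odd* has invariant $u\le0$. There are three edges:

- a loop at *idle* with guard $u=1$, which flips $w$ and resets $u$;
- an edge from *idle* to *odd* with guard $u=0\wedge w=1$;
- an unguarded edge back to *idle*.

The clock $x$ is never reset. Let $h$ remove $w$. For $d\ge1$ and even $b\ge2$, let
$$\varphi_{d,b}=(\mathsf{AG}_{[b,b]})^d\,\neg\mathit{odd}.$$

**Proposition 5.1.** *For $K\ge1$, a $K$-bounded $h$-abstraction of this graph satisfying $\varphi_{d,b}$ exists if and only if $K\ge db$.*

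*Proof.* By Theorem 4.5(b), it suffices to consider $\mathcal A_K$. There the loop fires exactly at the positive integer times, and $x$ is the elapsed time. The formula says that no path is in *odd* at time $db$.

In the concrete graph, the edges into and out of *odd* are used exactly when $u=0$ and $x$ is an odd integer. So at $u=0$ and integer $x$, the graph $\mathcal A_K$ offers them exactly when $x$ is odd or $x>K$. Since $db$ is even, the claim follows. ∎

Hence no single $h$-abstraction of this graph is best for all formulas. The abstraction of [16] is $1$-bounded here, so it proves none of the formulas $\varphi_{d,b}$, whereas Theorem 4.6 yields a proof of each. For $d\ge2$, even a zone refinement using all constants up to those of the model and the formula is insufficient.

### 5.2 Benchmark: An Oracle and a Checker

Fix $m\ge3$. The *oracle* has clocks $u,x_1,x_2$ and private variables $p\in\{2,\dots,2^m\}$, $r_1$ and $r_2$. Initially $p=2$ and $r_1=r_2=0$. It sends a message by writing it to a shared variable during a synchronisation.

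Its initial location has invariant $u\le0$. There it may increment $p$ repeatedly and then move to one of two locations, *run* or *free*. The location *run* has invariant $u\le1$ and the following loops.

| Guard | Update | Message |
|---|---|---|
| $u=1$ | reset $u$; increment $r_1,r_2$ modulo $p$ | tick |
| $u=0$ | reset $x_j$; $r_j:=0$ (for $j=1,2$) | reset$_j$ |
| $u=0$ | none | report $(p,r_1,r_2)$ |

In *free*, the oracle can send any sequence of messages. It does so with one loop that increments a private buffer cyclically and another that sends the buffer. Neither location can be left.

The *checker* has no clocks, one location and one unguarded receiving edge. Its variables hold the state of a deterministic automaton with absorbing states *yes* and *no*. Its action feeds the message to this automaton and restores the initial value of the shared variable. Any message that violates the protocol specified below leads to *no*.

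Let $h$ remove $p,r_1,r_2$ and keep all other variables. Put
$$\varphi^\ast=\mathsf{AG}(\mathit{free}\vee\neg\mathit{yes}).$$
A report $(p,r_1,r_2)$ is *true* if $r_j=x_j\bmod p$ for $j=1,2$. A *sweep* is a sequence of reports with moduli $2,3,\dots,2^m$, in that order.

**Lemma 5.2.** *Let $K\ge1$, and consider the initial runs of $\mathcal A_K$ that enter location* run.

*(a) Ticks occur exactly at the positive integer times. Resets and reports occur only when $u=0$.*

*(b) When $u=0$, both resets and the true report for every modulus can be executed.*

*(c) When $x_1,x_2\le K$, only true reports can be executed.*

*(d) The checker follows its automaton and never refuses a message, and every such run extends to a path.*

*Proof.* Because of *free*, the concrete checker uses its edge in every reachable state of its automaton. None of its variables is removed, so by (3) it behaves in $\mathcal A_K$ exactly as that automaton does.

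In the concrete location *run*, the reachable valuations with $u=0$ are exactly those with $x_1,x_2\in\mathbb N$. Each occurs with every modulus $p$, and then $r_j=x_j\bmod p$. Ticks are used exactly when $u=1$ and $x_1,x_2$ are positive integers.

The relation $\approx_K$ preserves the conditions $u=0$ and $u=1$. An integer valuation with all values at most $K$ is alone in its class. Now (a)–(c) follow from (3) and the invariant $u\le1$. Ticking forever gives the extension in (d). ∎

### 5.3 Lower Bounds and Complexity

**Theorem 5.3.** *For every $m\ge3$, there is a TMAS graph of size polynomial in $m$, with two agents, three clocks and constants at most $1$, such that some $h$-abstraction satisfies $\varphi^\ast$ and every such abstraction has a guard constant of at least $2^{2^m}-1$.*

*Proof.* The checker first expects one or more ticks, each followed by a report with $r_1\ne0$. It then expects a sweep in which every report has $r_1=0$, after which it enters *yes*.

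Let $\Lambda=\mathrm{lcm}(2,\dots,2^m)$. Nair [18] proved that $\mathrm{lcm}(1,\dots,j)\ge2^j$ for $j\ge7$, so $\Lambda\ge2^{2^m}$.

Consider $\mathcal A_\Lambda$ with the oracle in *run*. The protocol allows no resets, so $x_1=x_2$, and all reports up to time $\Lambda$ are true. No true report with $r_1\ne0$ can follow the tick at time $\Lambda$. A successful sweep would therefore take place with $1\le x_1<\Lambda$. It would also require $\Lambda\mid x_1$, which is impossible. Hence $\mathcal A_\Lambda\models\varphi^\ast$.

Now let $K=\Lambda-2$. The oracle of $\mathcal A_K$ can follow the protocol with true reports until $x_1=x_2=\Lambda-1$ and $u=0$. This valuation is $\approx_K$-equivalent to the one with $x_1=x_2=\Lambda$ and $u=0$. So all reports $(p,0,0)$ are offered, and $\mathcal A_K\not\models\varphi^\ast$. By Theorem 4.5(b), no $K$-bounded $h$-abstraction satisfies $\varphi^\ast$. ∎

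**Theorem 5.4.** *Given $MG$, $h$ and a TACTL formula $\varphi$, it is EXPSPACE-complete to decide whether some $h$-abstraction of $MG$ satisfies $\varphi$. Hardness holds for the formula $\varphi^\ast$ and graphs with two agents and three clocks that themselves satisfy $\varphi^\ast$.*

*Proof.* *Membership.* By Theorem 4.6, it suffices to decide $\mathcal A_K\models\varphi$ for $K=\kappa db$, a number with exponentially many bits. We do not construct $\mathcal A_K$.

A node of its region graph, with an extra clock for the formula, has exponentially many bits. An edge of that graph can be tested in exponential space, using (3) and the reachability test of Section 4.1. The standard region procedure for TCTL [1] searches the graph on demand. Apart from the edge tests, it uses space polynomial in the formula and in the size of a node. The total space is therefore exponential.

*Hardness.* Fix a deterministic Turing machine that decides an EXPSPACE-complete language in exponential space, and take an input word. Write configurations as words over $\Gamma=\{1,\dots,g\}$, with the control state stored in the scanned cell.

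Index the tape cells by the primes in $(g,2^m]$. By Chebyshev's bound there are $\Omega(2^m/m)$ of them, so a polynomial $m$ gives enough cells. Let $\Pi$ be their product. By the Chinese remainder theorem, each configuration $\gamma$ has a unique *code* $c$ with $1\le c<\Pi$ and $c\equiv\gamma_p\pmod p$ for every cell $p$.

The checker works in rounds. The *current* index $j$ is $1$ in the first round and alternates afterwards. A round consists of:

1. one or more ticks, each followed by a report whose modulus is a cell and which has $r_j\ne0$;
2. a sweep;
3. the message reset$_{3-j}$.

During the sweep, $x_j$ is the duration of the current round. After the first round, $x_{3-j}-x_j$ is the duration of the previous one. For each cell $p$, the checker reads the new symbol $r_j$ and the old symbol $(r_{3-j}-r_j)\bmod p$.

In the first round, it verifies that the new symbols form the initial configuration. In later rounds, it verifies that they form the successor of the old configuration. It enters *yes* after a correct sweep whose new configuration is accepting.

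These tests need only a few counters and flags and a window of three cells. Primality is decidable in polynomial time [3]. So a circuit for the checker can be built in polynomial time.

In the concrete graph, $p$ is constant in *run*. No sweep is ever completed there, so $MG\models\varphi^\ast$.

Suppose that the machine accepts, and let $K\ge1$. In $\mathcal A_K$, let the durations of the rounds be the codes of the successive configurations, and use only true reports. Step 1 is possible because no integer between $1$ and $\Pi-1$ is divisible by all the cells. By Lemma 5.2, this gives a path that violates $\varphi^\ast$. Since $K$ was arbitrary, Theorem 4.5(b) shows that no $h$-abstraction satisfies $\varphi^\ast$.

Suppose that the machine rejects, and consider $\mathcal A_{2\Pi}$ with the oracle in *run*. We claim that, until the checker enters *yes* or *no*, all reports are true and each sweep follows fewer than $\Pi$ ticks of its round.

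Argue by induction along the run. While the current round has had at most $\Pi$ ticks and the previous one fewer than $\Pi$, any report is sent with $x_1,x_2\le2\Pi$. It is true by Lemma 5.2(c). If a round reaches $\Pi$ ticks, every true report for a cell has $r_j=0$, so the next message leads to *no*. This proves the claim.

The correct sweeps therefore follow the actual computation, and *yes* is never reached in *run*. Thus $\mathcal A_{2\Pi}\models\varphi^\ast$.

Some $h$-abstraction satisfies $\varphi^\ast$ exactly when the machine rejects. Since EXPSPACE is closed under complement, the problem is EXPSPACE-hard. ∎

## 6 Conclusions

We have strengthened the soundness theorem for timed variable abstraction to soundness and relative completeness. Among the abstractions that keep locations, clocks and invariants and reproduce each agent's moves, $\mathcal A_{\kappa db}$ proves every TACTL formula of depth at most $d$ and constants at most $b$ that any of them proves. The same holds for the open abstractions, whose canonical members are computed one agent at a time.

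This also determines how far the zone refinement proposed in [16] can be taken. Its full precision is reached at a computable bound, but that may require doubly exponential constants. Deciding whether it suffices is EXPSPACE-complete, whereas TCTL model checking of the original system is in PSPACE. These are worst-case results, and we make no claim about running times in practice.

Soundness and optimality at a fixed bound hold for all of TACTL\*, but our bound on the constants is proved only for TACTL. We leave open its extension to richer path formulas, and to abstractions that may also change invariants or add clocks.
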